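# Uniform Variance Reduction at Fixed Bias for the Sparse Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimation of a sparse nonrandom vector that is observed through a matrix in white Gaussian noise. We ask whether a given estimator can be replaced by a *single* other estimator with exactly the same bias and a smaller variance at *every* sparse vector, and we derive a geometric sufficient condition. Under a rank and a spark condition, the maximum likelihood (ML) estimator and orthogonal matching pursuit can be improved in this way. So can the Lasso, for almost every matrix, whereas hard thresholding never can. For a 1-sparse vector in noise, we improve the ML estimator in closed form and asymptotically remove about 32% of its variance at the origin. For highly coherent matrices, the reduction factor can be arbitrarily large.

**Keywords:** Sparsity, sparse linear model, variance reduction, admissibility, maximum likelihood, orthogonal matching pursuit, Lasso.

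## I. Introduction

In the *sparse linear model* (SLM), a nonrandom vector $x$ is to be estimated from
$$
y=Hx+n,\qquad x\in\mathcal X_S\triangleq\{x'\in\mathbb R^N:\|x'\|_0\le S\},\qquad n\sim\mathcal N(0,\sigma^2I).
$$
The matrix $H\in\mathbb R^{M\times N}$, the noise variance $\sigma^2>0$, and the sparsity degree $1\le S<N$ are known. We assume $\operatorname{spark}(H)>S$, where the spark is the size of the smallest linearly dependent set of columns (infinite if there is none). The case $H=I$ is called the *sparse signal in noise model* (SSNM).

Lower bounds on the variance of estimators with a prescribed mean were obtained in [1]–[3]. Schmutzhard *et al.* [1] found that the variances of the maximum likelihood (ML) and hard-thresholding (HT) estimators lie well above their bound at medium signal-to-noise ratios. They remarked that estimators with the same mean and less variance might exist, but that their analysis could not establish this. Later, [4], [5] characterized the estimator of minimum variance at a chosen point $x_0$, in closed form for the SSNM. That estimator depends on $x_0$, and nothing guarantees its performance at other points. General methods for improving nonsmooth estimators, such as complete class arguments [6] and bagging [7], do not preserve the mean. Rao–Blackwellization does preserve it, but has no effect here, because the estimators in question are already functions of the minimal sufficient statistic $H^Ty$.

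In this paper, we ask whether one estimator can keep the mean and lower the variance on all of $\mathcal X_S$ at once. To our knowledge, this question has not been studied for the SLM. The answer is negative for the HT estimator. It is positive, under mild conditions on $H$, for the ML estimator, orthogonal matching pursuit (OMP) [8], and the Lasso. These three have jumps or kinks with a normal vector outside $H\mathcal X_S$. We show that such a singularity can be exploited if it extends to infinity in enough directions.

Subtracting an unbiased estimator of zero is a classical device [9, Sec. 2.1], which was used for local improvements in the SSNM in [3]. Our building blocks are a version of the switching components of tomography [10], and our condition on the normal vector is analogous to the noncharacteristic condition in Holmgren's theorem [11, Sec. 8.6]. The main difficulty is to obtain a gain on the whole unbounded set $\mathcal X_S$.

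Section II introduces the basic concepts. Section III derives the sufficient condition, and Section IV verifies it for the three estimators. Sections V and VI quantify the gain for the SSNM and for coherent matrices, respectively.

## II. Basic Concepts

By rescaling, we take $\sigma=1$. Let $h_j$ be the $j$th column of $H$ and $e_j$ the $j$th unit vector. For an index set $K$, let $H_K$ be the corresponding submatrix, $\mathcal V_K$ its range, and $P_K$ the orthogonal projection on $\mathcal V_K$. The set of noiseless observations is
$$
\Theta\triangleq H\mathcal X_S=\bigcup_{|K|=S}\mathcal V_K .
$$
With $\theta=Hx$ and $\phi$ the standard Gaussian density on $\mathbb R^M$, the density of $y$ is $\phi(y)\,e^{\theta^Ty-\|\theta\|^2/2}$.

### A. Uniform Improvement

All estimators are assumed to have finite second moments on $\mathcal X_S$. The variance of $\hat x(\cdot)$ is $v(\hat x;x)\triangleq\mathsf E_x\{\|\hat x-\mathsf E_x\hat x\|^2\}$. We say that $\tilde x$ *uniformly improves* $\hat x$ if
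$$
\mathsf E_x\{\tilde x\}=\mathsf E_x\{\hat x\}\quad\text{and}\quad v(\tilde x;x)<v(\hat x;x)\qquad\text{for all }x\in\mathcal X_S .
$$
The mean squared error is then strictly smaller everywhere as well.

The means agree exactly when $\tilde x=\hat x-z$ for a *null statistic* $z$, i.e., one with $\mathsf E_x\{z\}=0$ on $\mathcal X_S$. The gain in variance is
$$
\Delta(z;x)\triangleq v(\hat x;x)-v(\hat x-z;x)=\mathsf E_x\{2z^T\hat x-\|z\|^2\}. \tag{1}
$$

### B. Estimators That Cannot Be Improved

Let $|K|\le S$. In the submodel $\operatorname{supp}(x)\subseteq K$, the statistic $H_K^Ty$ is complete and sufficient. Hence every null statistic satisfies $\mathsf E_0\{z\mid H_K^Ty\}=0$. If each component of $\hat x$ is a function of some such $H_K^Ty$, then (1) gives $\Delta(z;0)=-\mathsf E_0\{\|z\|^2\}$. This proves the following fact, which for the SSNM is implicit in [4], [5].

**Proposition.** *Suppose each component of $\hat x$ depends only on $H_K^Ty$ for some $K$ with $|K|\le S$. Then every estimator with the same mean that is not almost everywhere equal to $\hat x$ has a strictly larger variance at $x=0$. In particular, hard or soft thresholding of $H^Ty$ cannot be uniformly improved.*

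## III. A Sufficient Condition for Uniform Improvement

### A. Break Directions

We call a unit vector $u\in\mathbb R^M$ a *break direction* of the component $\hat x_k$ if there are a point $a$, a radius $\rho>0$, a vector $\nu\notin\Theta$, an affine function $\ell$, and a sign $s\in\{\pm1\}$ such that the functions
$$
g_r(w)\triangleq s\,(\hat x_k-\ell)(a+ru+w),\qquad \|w\|<\rho,
$$
have the following properties for each $r\ge0$, up to null sets:

- **(B1)** $g_r(w)=0$ whenever $\nu^Tw>0$.
- **(B2)** $g_r\ge g_0\ge0$, and $g_0$ does not vanish on any ball centered at $0$.

In (B2), "vanish" means being zero almost everywhere on the ball. Thus, along a ray, $\hat x_k$ is affine on one side of a hyperplane with normal $\nu$ and departs from that affine function on the other side. If $\hat x_k$ is odd, then $-u$ is a break direction along with $u$.

### B. A Local Null Statistic

Fix a break direction. For $|K|=S$, set $t_K\triangleq\epsilon_0(I-P_K)\nu$, where $\epsilon_0>0$ is so small that $2\sum_K\|t_K\|<\rho/2$. Then $t_K\perp\mathcal V_K$, and $\nu^Tt_K>0$ because $\nu\notin\Theta$. Choose $0<\eta<\rho/2$ with $\eta\|\nu\|<\min_K\nu^Tt_K$. Let $\psi$ be the indicator of the ball $\{\|w\|<\eta\}$, and define
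$$
W\triangleq s\prod_{|K|=S}(1-\mathsf T_K)^2\,\psi,\qquad (\mathsf T_K\psi)(w)\triangleq\psi(w-t_K).
$$
This function is bounded and vanishes outside $\{\|w\|<\rho\}$. It has two further properties.

First, its Laplace transform is
$$
\int W(w)e^{\theta^Tw}dw=s\prod_{|K|=S}\big(1-e^{\theta^Tt_K}\big)^2\int\psi(w)e^{\theta^Tw}dw ,
$$
which vanishes on $\Theta$ together with its gradient. Therefore $\int W(w)\,\ell'(w)\,e^{\theta^Tw}dw=0$ for every affine $\ell'$ and every $\theta\in\Theta$.

Second, expanding the product writes $sW$ as $\psi$ plus a combination of translates of $\psi$, all of which lie in $\{\nu^Tw>0\}$. By (B1), $sWg_r=\psi g_r$.

For integers $i\ge0$, let $W_i(y)\triangleq W(y-a-iu)$, and let $R\ge\|a\|+\rho$. By the first property, $W_i/\phi$ is a null statistic. By both properties and (B2), for all $\theta\in\Theta$,
$$
\int W_i\,\hat x_k\,e^{\theta^Ty}dy=e^{\theta^T(a+iu)}\int\psi\, g_i\,e^{\theta^Tw}dw\ \ge\ c_1\,e^{\,i\theta^Tu-R\|\theta\|}, \tag{2}
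$$
where $c_1\triangleq\int\psi g_0>0$. Since $W_i$ vanishes outside $\{\|y-iu\|\le R\}$, we also have
$$
\int \frac{W_i^2}{\phi}\,e^{\theta^Ty}dy\ \le\ C_1\,e^{(i+R)^2/2+i\theta^Tu+R\|\theta\|}. \tag{3}
$$

### C. Superposition

A single $W_i/\phi$ is not sufficient, because (3) may outgrow (2) as $\|\theta\|\to\infty$. We therefore compensate the loss caused by each term with the gain of a term lying farther out.

Let $u_1,\dots,u_L$ be break directions of components $k_1,\dots,k_L$, and suppose that
$$
\mu(\theta)\triangleq\max_l\,\theta^Tu_l>0\qquad\text{for all }\theta\in\Theta\setminus\{0\}. \tag{4}
$$
By compactness, $\mu(\theta)\ge\kappa\|\theta\|$ on $\Theta$ for some $\kappa>0$. Construct $W_{l,i}$ for each $u_l$, take $R,c_1,C_1$ common to all $l$, and set
$$
z(y)\triangleq\epsilon\sum_{l=1}^L\sum_{i=0}^\infty e^{-i^2}\,\frac{W_{l,i}(y)}{\phi(y)}\,e_{k_l}.
$$
The terms are bounded by a constant times $e^{-i^2+(i+R)^2/2}$. Hence the series converges absolutely and uniformly, and $z$ is a bounded null statistic.

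All the integrals (2) are positive. Keeping only an index $l$ that attains $\mu(\theta)$, we get
$$
\mathsf E_x\{z^T\hat x\}\ge c_1\epsilon\,e^{-\|\theta\|^2/2}\,\Sigma(\theta),\qquad
\Sigma(\theta)\triangleq\sum_{i\ge0}e^{-i^2+i\mu(\theta)-R\|\theta\|}.
$$
At each $y$, at most $L(2R+1)$ terms of $z$ are nonzero. The Cauchy–Schwarz inequality and (3) thus give
$$
\mathsf E_x\{\|z\|^2\}\le C_2\,\epsilon^2e^{-\|\theta\|^2/2}\sum_{i\ge0}e^{-2i^2+(i+R)^2/2+i\mu(\theta)+R\|\theta\|}.
$$
Let $m\triangleq\lceil2R/\kappa\rceil$. Then
$$
i\mu(\theta)+R\|\theta\|\le(i+m)\mu(\theta)-R\|\theta\|,
$$
and $-2i^2+(i+R)^2/2+(i+m)^2$ is bounded above in $i$. So the $i$th term of the last sum is at most a constant times the $(i+m)$th term of $\Sigma(\theta)$, and
$$
\mathsf E_x\{\|z\|^2\}\le C_3\,\epsilon^2e^{-\|\theta\|^2/2}\,\Sigma(\theta).
$$
For $0<\epsilon\le c_1/C_3$, equation (1) now yields $\Delta(z;x)\ge c_1\epsilon\, e^{-\|\theta\|^2/2}\Sigma(\theta)$. Retaining the term $i=\lfloor\mu(\theta)/2\rfloor$ of $\Sigma(\theta)$, we obtain our general result.

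**Theorem 1.** *Suppose components $k_1,\dots,k_L$ of $\hat x$ have break directions $u_1,\dots,u_L$ satisfying (4). Then there is a bounded null statistic $z$, affecting only these components, such that $\hat x-z$ uniformly improves $\hat x$. Specifically, for all $x\in\mathcal X_S$ and $\theta=Hx$,*
$$
\Delta(z;x)\ \ge\ c\,\exp\!\Big(-\tfrac12\|\theta\|^2+\tfrac14\mu^2(\theta)-R\|\theta\|\Big), \tag{5}
$$
*where $c>0$ depends only on $M,N,S,L,R,\kappa$, and a positive lower bound on $c_1$.*

For an odd estimator, (4) can be met whenever the break directions span $\mathbb R^M$.

## IV. Application to ML, OMP, and Lasso Estimation

These estimators depend only on the projection of $y$ on the range of $H$. Using orthonormal coordinates in that range, we may assume in this section that $M=\operatorname{rank}(H)$.

### A. The ML and OMP Estimators

The ML estimator is the least-squares (LS) fit on the subspace $\mathcal V_K$, $|K|=S$, nearest to $y$. OMP performs $S$ steps, each of which adds the index maximizing $|h_j^T(\text{current residual})|$ and then refits by LS. We assume
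$$
\operatorname{rank}(H)>2S,\qquad \operatorname{spark}(H)>S+1. \tag{6}
$$
Ties then have probability zero, and both estimators are odd.

We first show that both have the following structure.

**(S)** There are a set $B$ of size $S-1$, an index $k\notin B$, positive multiples $q_j$ of $(I-P_B)h_j$ for $j\notin B$ with $\|q_j\|\le\|q_k\|$, and an open cone $\mathcal O$ meeting $\mathcal V_B$, such that on $\mathcal O$ the estimator is the LS fit on $B\cup\{j\}$, where $j$ maximizes $|q_j^Ty|$.

By (6), the $q_j$ are pairwise nonparallel. They span $\mathcal V_B^\perp$.

For the ML estimator, take any $k$, any $B\not\ni k$ of size $S-1$, and $\|q_j\|=1$. Let $\mathcal O$ be the set of $y$ that are strictly closer to every $\mathcal V_K$ with $K\supseteq B$ than to every other $\mathcal V_K$. For $K\not\supseteq B$, the spark condition makes $\mathcal V_K\cap\mathcal V_B$ a proper subspace of $\mathcal V_B$. Hence $\mathcal O$ meets $\mathcal V_B$. (For $S=1$, $\mathcal O=\mathbb R^M$.) The identity $\|P_{B\cup\{j\}}y\|^2=\|P_By\|^2+(q_j^Ty)^2$ then gives (S).

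For OMP, we proceed by induction, starting from $B_0=\emptyset$, $b_0=0$, and $\mathcal O_0=\mathbb R^M$. Let $\mathcal O_i$ be the open cone on which the first $i$ steps select the elements of $B_i$ in a given order without ties, and suppose $b_i\in\mathcal O_i\cap\mathcal V_{B_i}$. Choose $j$ maximizing the norm of $\tilde h_j\triangleq(I-P_{B_i})h_j$. For small $t>0$, the point $b_{i+1}\triangleq b_i+t\tilde h_j$ lies in $\mathcal O_i$ and has residual $t\tilde h_j$ after $i$ steps. By the strict Cauchy–Schwarz inequality, the next step selects $j$ without a tie, so we set $B_{i+1}\triangleq B_i\cup\{j\}$. Now (S) holds with $B=B_{S-1}$, $\mathcal O=\mathcal O_{S-1}$, $q_j=(I-P_B)h_j$, and $k$ maximizing $\|q_j\|$.

We next deduce from (S) that the break directions of $\hat x_k$ span $\mathbb R^M$. Consider the polyhedral cone
$$
\mathcal C\triangleq\{y\in\mathcal V_B^\perp:\ q_k^Ty\ge|q_j^Ty|\ \text{ for all }j\notin B\}.
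$$
It has $q_k$ as an interior point relative to $\mathcal V_B^\perp$, and $q_k^Ty>0$ on $\mathcal C\setminus\{0\}$. Thus $\mathcal C$ is pointed, and its extreme rays span $\mathcal V_B^\perp$.

Let $d$ generate an extreme ray. The vectors $\nu\in\mathcal V_B^\perp$ with $\nu^Td=0$ and $\nu^Ty\le0$ on $\mathcal C$ form a convex cone of dimension
$$
\dim\mathcal V_B^\perp-1=M-S>S .
$$
Finitely many $S$-dimensional subspaces cannot cover this cone, so we may choose such a $\nu$ outside $\Theta$.

Take $b\in\mathcal O\cap\mathcal V_B$ and $t>0$ so small that $a\triangleq b+td\in\mathcal O$, and let $u\triangleq a/\|a\|$. For small $\rho$, the ball of radius $\rho$ about $a$ lies in the open cone $\mathcal O\cap\{q_k^Ty>0\}$. Hence so do all points $y=a+ru+w$ with $r\ge0$ and $\|w\|<\rho$. At almost all of them,
$$
\hat x_k(y)=\frac{q_k^Ty}{q_k^Th_k}\ \mathbb 1\{(I-P_B)y\in\mathcal C\}.
$$
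Take $\ell=0$ and $s=1$. Since $\nu^T(I-P_B)y=\nu^Tw$, condition (B1) holds. Increasing $r$ adds a positive multiple of $d$ to $(I-P_B)y$, which preserves membership in $\mathcal C$ and increases $q_k^Ty$. Moreover, $td$ is a limit of interior points of $\mathcal C$. This gives (B2).

As $b$ varies in a relatively open subset of $\mathcal V_B$ and $d$ varies over the extreme rays, the vectors $b+td$ span $\mathbb R^M$. Theorem 1 therefore applies.

### B. The ML Estimator for the SSNM

For $H=I$, the rank condition in (6) can be dropped. The ML estimator keeps the $S$ entries of $y$ of largest magnitude. Fix $k$ and a set $J\not\ni k$ of size $S$. Let $a=u$ be any unit vector with $u_k>0$, with $u_j=s_ju_k$ for $j\in J$ and some signs $s_j$, and with $|u_i|<u_k$ for the remaining indices. For small $\rho$ and $y=a+ru+w$,
$$
y_k-\hat x_k(y)=y_k\,\mathbb 1\{s_jw_j>w_k\ \text{ for all }j\in J\}.
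$$
Thus (B1) and (B2) hold with $\ell(y)=y_k$, $s=-1$, and $\nu=\sum_{j\in J}(e_k-s_je_j)$. This $\nu$ has $S+1$ nonzero entries, so $\nu\notin\Theta$. The admissible vectors $u$ span $\mathbb R^N$.

### C. The Lasso

The Lasso minimizes $\frac12\|y-Hx'\|^2+\lambda\|x'\|_1$ over $x'\in\mathbb R^N$, for a fixed $\lambda>0$. A vector $x'$ is a minimizer if and only if its residual $p=y-Hx'$ lies in
$$
\mathcal P\triangleq\{p:\|H^Tp\|_\infty\le\lambda\}
$$
and $h_j^Tp=\lambda\operatorname{sgn}(x'_j)$ whenever $x_j'\ne0$. The residual is unique, and so is the minimizer if the columns with $|h_j^Tp|=\lambda$ are linearly independent [12]. We assume the following.

**(L)** The polytope $\mathcal P$ has a vertex with exactly $M$ active constraints, at which at least two edge directions lie outside $\Theta$.

Let $p$ be this vertex, with active constraints $s_jh_j^Tp=\lambda$, $j\in J$. Its edge directions $\nu_k$, $k\in J$, are defined by $s_jh_j^T\nu_k=-\delta_{jk}$ for $j\in J$. Let $\nu_k\notin\Theta$ and $j\in J\setminus\{k\}$, and put
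$$
a\triangleq p+\sum_{i\in J\setminus\{k\}}s_ih_i,\qquad u\triangleq s_jh_j/\|h_j\| .
$$
For small $\rho$, every $y=a+ru+w$ is a positive combination of the $s_ih_i$, $i\in J\setminus\{k\}$, plus

- the vector $p+(-\nu_k^Tw)\,s_kh_k$, if $\nu_k^Tw\le0$;
- the vector $p+(\nu_k^Tw)\,\nu_k/\|\nu_k\|^2$, which lies on the edge of $\mathcal P$ with direction $\nu_k$, if $\nu_k^Tw>0$.

The optimality conditions give $s_k\hat x_k(y)=\max\{0,-\nu_k^Tw\}$, so $u$ is a break direction. The two edges together supply the directions of all $s_jh_j$, $j\in J$, and the vertex $-p$ supplies their negatives. Hence (4) holds.

If $H$ has full column rank, then $\nu_k=-s_kH(H^TH)^{-1}e_k$. In this case, (L) says that two columns of $(H^TH)^{-1}$ have more than $S$ nonzero entries, which is true for almost every $H$.

If $S<M\le N$, then (L) again holds for almost every $H$. Indeed, for almost every $H$, no $M+1$ constraint hyperplanes meet. Furthermore, an edge direction is the cofactor vector $\nu$ of $M-1$ columns, and $\nu\in\mathcal V_K$ forces all maximal minors of $(H_K\ \nu)$ to vanish. These polynomials in $H$ are not all identically zero, as is seen by placing all columns in general position within one hyperplane.

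We collect these findings in our main result.

**Theorem 2.** *Consider the SLM.*

1. *If (6) holds, or if $H=I$, the ML estimator can be uniformly improved. The variance of every component can be strictly reduced at every $x\in\mathcal X_S$.*
2. *If (6) holds, the OMP estimator can be uniformly improved.*
3. *If (L) holds, the Lasso can be uniformly improved for every $\lambda>0$. This covers almost every $H$ with $\min\{M,N\}>S$.*

For $S=1$, a symmetric matrix $(H^TH)^{-1}$ that is not diagonal has two columns with more than one nonzero entry. Together with the Proposition, this gives a dichotomy.

**Corollary.** *For $S=1$ and $H$ of full column rank, the Lasso can be uniformly improved if and only if the columns of $H$ are not pairwise orthogonal.*

## V. Special Case: The SSNM with $S=1$

The gain guaranteed by (5) may be very small. We now obtain a substantial gain, in closed form, in the setting of the numerical experiment of [1]. Let $G(t)\triangleq\Pr\{|n_1|\le t\}^{N-1}$ and
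$$
p_k\triangleq G(|y_k|),\qquad p_k'\triangleq G\big(\max_{j\ne k}|y_j|\big).
$$
The ML estimator is $\hat x_k=y_k\mathbb 1\{p_k>p_k'\}$. We replace it by
$$
\tilde x_k\triangleq y_k\,\omega(p_k,p_k'),\qquad \omega(p,p')\triangleq\min\{1,(1-p')^2f(p)\}, \tag{7}
$$
where $f(p)\triangleq3p$ for $p\le\frac13$ and $f(p)\triangleq\frac49(1-p)^{-2}$ for $p>\frac13$. Direct integration gives
$$
\int_0^1\omega\,dp'=p,\qquad
m_2(p)\triangleq\int_0^1\omega^2dp'=\begin{cases}9p^2/5,&p\le1/3,\\ (6p-1)/5,&p>1/3.\end{cases} \tag{8}
$$
Note that $m_2(p)<p$ for $0<p<1$. For each $k$ and $x\in\mathcal X_1$, one of the following two cases occurs.

*Case 1: $x_j=0$ for all $j\ne k$.* Then $p_k'$ is uniform on $(0,1)$ and independent of $y_k$. By (8), both estimators have conditional mean $y_kp_k$ given $y_k$. Their conditional second moments are $y_k^2m_2(p_k)$ for $\tilde x_k$ and $y_k^2p_k$ for $\hat x_k$, so $\tilde x_k$ has the smaller variance.

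*Case 2: $x_k=0$.* Both estimators are odd in $y_k$ and thus have mean zero. Given $p_k'=p'$, the second moment of $\tilde x_k$ minus that of $\hat x_k$ is
$$
\int_0^1\chi(p)\big[\omega^2(p,p')-\mathbb 1\{p>p'\}\big]\frac{dp}{p},\qquad
\chi(p)\triangleq\frac{[G^{-1}(p)]^2\,p^{1/(N-1)}}{N-1}.
$$
The function $\chi$ is strictly increasing, and the bracket is positive for $p<p'$ and nonpositive for $p>p'$. The integral is therefore strictly less than $\chi(p')\,[Q(1-p')+\ln p']$, where
$$
Q(t)\triangleq\int_0^1\omega^2(p,1-t)\,\frac{dp}{p}.
$$
It remains to show that $Q(t)\le-\ln(1-t)$. Since $Q(0)=0$, it suffices to prove $(1-t)Q'(t)\le1$ for $0<t<1$.

We have $\omega(p,1-t)<1$ exactly for $p<1-2t/3$. Substituting $r=\frac32(1-p)$ on $p>\frac13$ gives
$$
Q'(t)=4t^3\left[\frac12+\int_t^1\frac{2\,dr}{r^4(3-2r)}\right].
$$
On $[0,1]$, $\frac1{3-2r}\le\frac13+\frac{2r}9+\frac{4r^2}9$. Hence $9Q'(t)\le8+8t+32t^2-30t^3$, and
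$$
9(1-t)Q'(t)\le8+2t^2(12-31t+15t^2).
$$
The last term is negative on $[\frac8{15},1]$. On $[0,\frac8{15}]$, it is at most $2t^2(12-23t)\le\frac{512}{529}<1$. This completes Case 2.

We finally evaluate the gain at $x=0$, where
$$
v(\hat x;0)=N\int_0^1\chi(p)\,dp,\qquad v(\tilde x;0)=N\int_0^1\chi(p)\,\frac{m_2(p)}p\,dp .
$$
For fixed $p$, $N\chi(p)/(2\ln N)\to1$ as $N\to\infty$. The Gaussian tail bound $[G^{-1}(p)]^2\le2\ln\frac{N-1}{1-p}$ permits dominated convergence. The ratio of the two variances thus tends to $\int_0^1m_2(p)\,dp/p$.

For comparison, the estimator with components $y_kp_k$ also has the ML mean, by the arguments of Cases 1 and 2. By the Proposition, it has the least possible variance at $x=0$. Its variance ratio tends to $\int_0^1p\,dp=\frac12$.

**Theorem 3.** *For the SSNM with $S=1$ and any $N\ge2$, the estimator (7) uniformly improves the ML estimator $\hat x$, in every component. Moreover,*
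$$
\lim_{N\to\infty}\frac{v(\tilde x;0)}{v(\hat x;0)}=\frac9{10}-\frac{\ln3}5\approx0.68 .
$$
*No sequence of estimators with the ML mean achieves a limit below $1/2$.*

## VI. Special Case: Highly Coherent Columns

For other matrices, the gain can be far larger. Let $S=1$, $N\ge3$, and
$$
H=\begin{pmatrix}\mathbf 1^T\\ \delta I\end{pmatrix}\in\mathbb R^{(N+1)\times N},\qquad 0<\delta\le\tfrac12 . \tag{9}
$$
Write $y=(y_0,y')$ with $y'=(y_1,\dots,y_N)$. For $x=\xi e_j$, the parts $y_0\sim\mathcal N(\xi,1)$ and $y'\sim\mathcal N(\delta\xi e_j,I)$ are independent.

The ML estimator is $\hat x=e_k(y_0+\delta y_k)/(1+\delta^2)$, where $k\ge1$ maximizes $|y_0+\delta y_k|$. As $\delta\to0$, it tends almost everywhere to $y_0\,\pi(\operatorname{sgn}(y_0)\,y')$, where $\pi(y')$ is the unit vector marking the largest entry of $y'$. We will remove most of the fluctuation of $\pi$ and then use Theorem 1 to prevent a loss at large $|\xi|$.

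### A. Removing the Selection Noise

Expand $\pi$ in Hermite polynomials under $\mathcal N(0,I)$. Its total energy is $1$, and its constant part has energy $1/N$. Let $m_N\triangleq\mathsf E\{\max_{j\ge1}y_j\}\le\sqrt{2\ln N}$. By symmetry and the independence of $\pi$ and $\sum_{j\ge1}y_j$,
$$
\mathsf E\{\pi_ky_k\}=\frac{m_N}N,\qquad \mathsf E\{\pi_ky_j\}=-\frac{m_N}{N(N-1)}\quad(j\ne k).
$$
So the linear part has energy $m_N^2/(N-1)$.

Let $\pi_D$ be the sum of the parts of degrees $2,\dots,D$, and let $\beta\triangleq\mathsf E\{\|\pi_D\|^2\}=\mathsf E\{\pi_D^T\pi\}$. Then
$$
1-\beta\ \to\ \frac1N+\frac{m_N^2}{N-1}\qquad\text{as }D\to\infty. \tag{10}
$$
Under $y'\sim\mathcal N(\tau e_j,I)$, the mean of $\pi_D$ has the form $\tau F_j(\tau)$, where $F_j$ is a vector polynomial with $F_j(0)=0$.

Let $\alpha$ be a smooth function with compact support in an interval $(0,A)$ and $0\le\alpha(t)\le t$ for $t>0$. With $\varphi$ the scalar standard Gaussian density and $\partial$ denoting differentiation, define
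$$
z_+(y)\triangleq\alpha(y_0)\,\pi_D(y')-\sum_{j=1}^Ny_j\,\frac{[F_j(-\delta\partial)(\alpha\varphi)](y_0)}{\varphi(y_0)} .
$$
Integration by parts shows that the fraction has mean $F_j(\delta\xi)\,\mathsf E_x\{\alpha(y_0)\}$. Hence the means of the two terms cancel at every $x=\xi e_j$. It follows that $z_1(y)\triangleq z_+(y)-z_+(-y)$ is a null statistic. It vanishes for $|y_0|\ge A$.

Let $\Gamma(y_0,\tau,\delta)$ be the mean of $2z_1^T\hat x-\|z_1\|^2$ over $y'\sim\mathcal N(\tau e_j,I)$. It vanishes unless $|y_0|$ lies in the compact support of $\alpha$, and $|\Gamma|$ is bounded by a fixed polynomial in $|\tau|$. Since $F_j(0)=0$, dominated convergence and compactness give, uniformly in $y_0$,
$$
\Gamma(y_0,\tau,\delta)\ \to\ \beta\,\alpha(|y_0|)\big(2|y_0|-\alpha(|y_0|)\big)\ge0\qquad\text{as }(\tau,\delta)\to(0,0). \tag{11}
$$
We use (11) for $|\xi|\le\delta^{-1/2}$ and the polynomial bound for $|\xi|>\delta^{-1/2}$. This yields $\Gamma(y_0,\delta\xi,\delta)\ge-\epsilon_\delta e^{|\xi|}$ for all $\xi$, where $\epsilon_\delta\to0$ as $\delta\to0$. Because $\Pr\{|y_0|<A\}\le e^{-\xi^2/2+A|\xi|}$, we conclude that
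$$
\Delta(z_1;x)\ge-\epsilon_\delta\,e^{-\xi^2/2+(A+1)|\xi|}. \tag{12}
$$

### B. Compensating the Loss

The vector $u=(1,0)$ is a break direction of $\hat x_1$, with $a=(A+2)u$, $\rho=1$, $\ell=0$, $s=1$, and $\nu=(0,e_2-e_1)$. Indeed, on the corresponding tube, $\hat x_1$ equals $(y_0+\delta y_1)/(1+\delta^2)\ge\frac25$ if $y_1$ is the largest entry of $y'$, and it is zero otherwise. By oddness, $-u$ is a break direction too.

Here $\mu(\theta)=|\xi|$, $\|\theta\|^2\le\frac54\xi^2$, and $\|(I-P_{\{j\}})\nu\|\ge1$ for all $j$. Hence $\epsilon_0$, $\eta$, $R$, $\kappa$, and a lower bound on $c_1$ can all be chosen independently of $\delta$. Theorem 1 provides a null statistic $z_2$, vanishing for $|y_0|\le A+1$, with
$$
\Delta(z_2;x)\ge c\,e^{-\xi^2/2+\xi^2/8-2R|\xi|}\ge c'\,e^{-\xi^2/2+(A+1)|\xi|}, \tag{13}
$$
where $c'>0$ does not depend on $\delta$. Since $z_1$ and $z_2$ have disjoint supports, their gains add. By (12) and (13), $\tilde x\triangleq\hat x-z_1-z_2$ uniformly improves $\hat x$ as soon as $\epsilon_\delta<c'$.

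Now fix $\xi_0>0$. As $\delta\to0$, uniformly for $|\xi|\le\xi_0$,
$$
v(\hat x;x)\to1+\xi^2-\xi^2/N\ \ge\ (1-1/N)(1+\xi^2)
$$
and, by (11) and (13),
$$
v(\tilde x;x)\le\mathsf E_x\{\|\hat x-z_1\|^2\}\to(1-\beta)(1+\xi^2)+\beta\,\mathsf E_x\big\{(|y_0|-\alpha(|y_0|))^2\big\}.
$$
The last term can be made arbitrarily small, uniformly for $|\xi|\le\xi_0$, by the choice of $A$ and $\alpha$. For $N\ge3$,
$$
\frac N{N-1}\Big(\frac1N+\frac{2\ln N}{N-1}\Big)<\frac{4\ln N}{N-1}.
$$
In view of (10), choosing first $D$ and $\alpha$, and then $\delta$, proves the following result.

**Theorem 4.** *Let $S=1$, $N\ge3$, and $\xi_0>0$. For all sufficiently small $\delta$, the ML estimator $\hat x$ for the matrix (9) has a uniform improvement $\tilde x$ with*
$$
v(\tilde x;x)\le\frac{4\ln N}{N-1}\,v(\hat x;x)\qquad\text{for all }x\in\mathcal X_1\text{ with }\|x\|\le\xi_0 .
$$

## VII. Conclusion

The two estimators examined in [1] behave in opposite ways. The variance of the HT estimator cannot be lowered anywhere, at fixed bias, without raising it at the origin. The variance of the ML estimator can be lowered everywhere at once. Under the conditions of Theorem 2, the same is true of OMP and the Lasso. For the ML estimator, the gain is a constant factor at the origin in the SSNM with $S=1$, and it can be an arbitrarily large factor for coherent matrices. The improved estimates are in general not sparse.

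We have not settled the ML case for nonorthonormal matrices with $S<\operatorname{rank}(H)\le2S$. We have also not determined the best constant, between $1/2$ and about $0.68$, that a uniform improvement can attain in Theorem 3.
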